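# Limits of optimal input-to-state stability gains for finite-difference approximations of the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional approximations were recently proposed as a source of input-to-state stability (ISS) gains for parabolic boundary control systems. We ask what the optimal gains of such approximations converge to. We treat the heat equation with Dirichlet input and spatial $L^2$ norms, discretized by a symmetric elliptic stencil with the input imposed at exterior grid points. The domain in $\mathbb R^d$, $d\ge2$, is bounded, Lipschitz, and flat near almost every boundary point with a rational normal. This includes convex, polyhedral and piecewise analytic domains. For boundary quadrature weights that do not oscillate, the gains converge to the optimal gain for an explicit anisotropic input norm. If the quadrature is consistent, this limit is strictly too large unless almost every normal is parallel to a vector in $\{0,\pm1\}^d$. An explicit, generally inconsistent quadrature gives the exact gain. If oscillating weights are allowed, then stencils with positive coefficients admit a consistent positive quadrature with the exact limit, and stencils of order higher than two admit none.

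## 1. Introduction

Input-to-state stability (ISS) [Son89] bounds the state of a system by a decaying function of the initial value plus a gain applied to the size of the input. For parabolic equations with boundary inputs, the qualitative theory is well developed [JNPS18, MKK19, Sch20], but sharp gains are known mainly in one space dimension [KK16]. Hillebrecht and Unger [HU26], who need gains on general geometries for a posteriori error bounds, propose to obtain them from finite-dimensional approximations. They derive upper bounds and test them with finite differences on an interval. Each approximation also has an *optimal* gain, and we ask whether these numbers converge to the optimal gain of the partial differential equation.

Specifically, let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with surface measure $\sigma$, inner unit normal $\nu$ and first Dirichlet eigenvalue $\lambda_1$. For the boundary control system
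$$
\dot x=\Delta x\ \text{ in }\Omega,\qquad x=u\ \text{ on }\partial\Omega,\qquad x(0)=x_0, \tag{1.1}
$$
let $\gamma$ be the least constant such that all solutions satisfy
$$
\|x(t)\|_{L^2(\Omega)}\le e^{-\lambda_1t}\|x_0\|_{L^2(\Omega)}+\gamma\,\|u\|_{L^\infty(0,t;L^2(\sigma))}. \tag{1.2}
$$
Given a stencil $(a_k)_{k\in K}$, put $\Omega_h=\Omega\cap h\mathbb Z^d$ and $\Gamma_h=(\Omega_h+hK)\setminus\Omega_h$, and consider
$$
\dot x_h=\Delta_hx_h:=h^{-2}\sum_{k\in K}a_k\big(x_h(\cdot+hk)-x_h\big)\ \text{ on }\Omega_h,\qquad x_h=u_h\ \text{ on }\Gamma_h. \tag{1.3}
$$
This is the $d$-dimensional form of the pre-boundary closure discretization in [HU26, Sec. 4.1]. The squared norms of state and input are $h^d\sum_{\Omega_h}x_h^2$ and $h^{d-1}\sum_{\Gamma_h}w_hu_h^2$, with quadrature weights $w_h>0$. We write $\gamma_h(w_h)$ for the optimal gain of (1.3).

The answer involves two functions of the normal,
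$$
n(\nu)=\max_{k\in K}k\cdot\nu,\qquad c(\nu)=\tfrac12\sum_{k\in K}a_k|k\cdot\nu| .
$$
For the standard $(2d+1)$-point stencil they are $|\nu|_\infty$ and $|\nu|_1$.

We prove three results for symmetric elliptic stencils (Assumption 2.2). The second and third also need a mild condition on the position of $\partial\Omega$ relative to the grid (Assumption 2.5).

1. The trajectories converge for each fixed input, and the gains stay bounded if the weights are bounded below (Theorem 3.4).
2. For non-oscillating weights with limit $w$, the quadrature converges to $n(\nu)w\,\sigma$. The gains, however, converge to the optimal gain of (1.1) for the input space $L^2\big(\frac{w}{c(\nu)}\sigma\big)$ (Theorem 4.3). The consistent choice $w=1/n(\nu)$ therefore overestimates $\gamma$, unless $\nu/n(\nu)\in\mathbb Z^d$ almost everywhere. The choice $w=c(\nu)$ gives exactly $\gamma$ (Corollary 4.4).
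3. If all $a_k$ are positive, some consistent weights give the limit $\gamma$. If the stencil has order higher than two, no consistent weights do (Theorem 4.6).

The discrepancy is different from the familiar fact that a staircase has the wrong length, which consistent weights already correct. It arises because the discrete heat flux oscillates from node to node, and the worst input follows these oscillations.

Approximation of parabolic boundary control systems is treated at length in [LT00], with Riccati equations as the main aim. For positive stencils, (1.3) describes a random walk. Its potential theory in Lipschitz domains is studied in [Var09, MS19], and lattice corrections to its exit distribution in [Ken16]. Estimates for boundary differences of discrete harmonic functions on boxes are given in [Ngu19]. We know of no earlier determination of the limit of the gains, or of the quadratic flux limit behind it (Proposition 4.2).

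Our proofs adapt Savaré's translation argument [Sav98] and the use of the Rellich identity by Jerison and Kenig [JK80], together with Gehring's argument [Geh73]. Discrete multiplier identities are familiar from numerical control theory [IZ99]. The third result is analogous to Godunov's order barrier [God59].

### Organization of the manuscript

Section 2 fixes the setting and states two problems. Section 3 contains the estimates that are uniform in $h$, and Section 4 solves the problems. Section 5 evaluates the limits on a square, and Section 6 discusses the scope of the results.

### Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\mathbb R^d)$. Functions are extended by zero. A grid function $v$ is identified with the step function equal to $v(\xi)$ on $\xi+[0,h)^d$, and smooth functions in discrete expressions are sampled on the grid. For $m\in\mathbb Z^d$ we set
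$$\tau_mv=v(\cdot+hm),\qquad \delta_m=h^{-1}(\tau_m-1),\qquad \nabla_h=(\delta_{e_1},\dots,\delta_{e_d}),\qquad \partial_m=m\cdot\nabla .$$
Open balls are denoted by $B_r(y)$, and $t_\pm=\max(\pm t,0)$. For measures, $\rightharpoonup$ means convergence against continuous functions. The mesh size $h$ is always sufficiently small, limits refer to $h\to0$, and constants $C$ do not depend on $h$.

## 2. Preliminaries and problem statements

### 2.1. The heat equation and its optimal gain

Let $\mathcal A$ be the Dirichlet Laplacian on $X=L^2(\Omega)$, let $\mathcal S(t)$ be its semigroup, and let $\mathcal R=(-\mathcal A)^{-1}$. We use the following classical facts. The last one expresses the mutual absolute continuity of harmonic measure and $\sigma$.

**Lemma 2.1** ([Neč12, Ch. 5], [CD98], [Dah77]). *Let $z\in D(\mathcal A)$ and $f=-\mathcal Az$. The inner normal derivative $\mathcal Nz$ satisfies $\|\mathcal Nz\|_{L^2(\sigma)}^2\le C\|f\|\|\nabla z\|$. For $\phi\in C_c^\infty(\mathbb R^d)$ and $m\in\mathbb Z^d$,*
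$$
\int\phi\,\mathcal Nz\,d\sigma=\langle f,\phi\rangle+\langle z,\Delta\phi\rangle, \tag{2.1}
$$
$$
\int\phi\,(m\cdot\nu)(\mathcal Nz)^2d\sigma=\int_\Omega\Big(2\phi f\,\partial_mz-2(\nabla\phi\cdot\nabla z)\,\partial_mz+\partial_m\phi\,|\nabla z|^2\Big). \tag{2.2}
$$
*If $f\ge0$ and $f\neq0$, then $\mathcal Nz>0$ almost everywhere.*

In particular, $\|\mathcal N\mathcal S(t)\|\le Ct^{-3/4}e^{-t/C}$. The control operator of (1.1) is $\mathcal B=\mathcal N^*$, and the mild solution is
$$x(t)=\mathcal S(t)x_0+\int_0^t(\mathcal N\mathcal S(s))^*u(t-s)\,ds .$$
Let $\varrho$ be a weight on $\partial\Omega$ that is bounded above and below by positive constants. By duality, the optimal gain for the input space $L^2(\varrho\sigma)$ is
$$
\gamma(\varrho)=\sup_{\|f\|\le1}\int_0^\infty\|\mathcal N\mathcal S(t)f\|_{L^2(\sigma/\varrho)}\,dt,\qquad \gamma=\gamma(1). \tag{2.3}
$$
Each $\mathcal N\mathcal S(t)$ is compact, so the integral is weakly sequentially continuous in $f$. By the maximum principle, $\mathcal N\mathcal S(t)$ preserves positivity. Hence the supremum for $\varrho=1$ is attained at some $f_*\ge0$.

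### 2.2. Finite-difference approximations

**Assumption 2.2.** The set $K=-K\subset\mathbb Z^d\setminus\{0\}$ is finite and contains the unit vectors. The real coefficients $a_k=a_{-k}\ne0$ satisfy $\sum_ka_kkk^\top=2I$, and
$$
\hat a(\theta):=\sum_ka_k(1-\cos k\cdot\theta)>0\quad\text{for }\theta\notin2\pi\mathbb Z^d .
$$

This assumption is in force throughout. It allows negative coefficients. Since $\hat a(\theta)=|\theta|^2+O(|\theta|^4)$, Plancherel's theorem gives
$$
\mathcal E_h(v):=-\langle\Delta_hv,v\rangle=\tfrac12\sum_ka_k\|\delta_kv\|^2\asymp\|\nabla_hv\|^2. \tag{2.4}
$$
Let $X_h$ be the space of grid functions that vanish outside $\Omega_h$, with orthogonal projection $\mathcal P_h$. Let $\sigma_h$ be $h^{d-1}$ times the counting measure on $\Gamma_h$. For $z\in X_h$, let $\mathcal A_hz$ be the restriction of $\Delta_hz$ to $\Omega_h$, and define the discrete flux $\mathcal N_hz=\sum_ka_k\delta_kz$ on $\Gamma_h$. On the whole grid,
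$$
\Delta_hz=\mathcal A_hz+h^{-1}\mathcal N_hz. \tag{2.5}
$$
By (2.4) and the discrete Poincaré inequality, $-\mathcal A_h\ge1/C$ and $\|z\|+\|\nabla_hz\|\le C\|\mathcal A_hz\|$.

We regard $\mathcal S_h(t)=e^{t\mathcal A_h}\mathcal P_h$ and $\mathcal R_h=(-\mathcal A_h)^{-1}\mathcal P_h$ as operators on $L^2(\mathbb R^d)$, and likewise $\mathcal S(t)$ and $\mathcal R$. System (1.3) reads $\dot x_h=\mathcal A_hx_h+\mathcal B_hu_h$, where $\langle\mathcal B_hu,z\rangle=\int u\,\mathcal N_hz\,d\sigma_h$. Therefore
$$
\gamma_h(w_h)=\max_{\|f\|\le1}\int_0^\infty\|\mathcal N_h\mathcal S_h(t)f\|_{L^2(\sigma_h/w_h)}\,dt. \tag{2.6}
$$

### 2.3. Boundary quadratures

For $y\in\partial\Omega$ and $r\le2\operatorname{diam}\Omega$, we have $\sigma(B_r(y))\asymp r^{d-1}$. Moreover, $B_r(y)$ contains one ball of radius $r/C$ inside $\Omega$ and one outside. Put $\kappa=\max_K|k|$. Each point of $\Gamma_h$ lies within $\kappa h$ of $\partial\Omega$, and each point of $\partial\Omega$ lies within $Ch$ of $\Gamma_h$. Consequently,
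$$
\sigma_h(B_r(b))\asymp r^{d-1}\qquad(b\in\Gamma_h,\ h\le r\le2\operatorname{diam}\Omega). \tag{2.7}
$$
Let $\Pi_hg(b)$ be the $\sigma$-mean of $g$ over $B_{2\kappa h}(b)$. The maps $\Pi_h\colon L^p(\sigma)\to L^p(\sigma_h)$ are uniformly bounded for $1\le p\le\infty$. For continuous $\phi$, we have $\Pi_h\phi-\phi\to0$ uniformly on $\Gamma_h$.

**Definition 2.3.** Consider families of functions on $\Gamma_h$.

1. A uniformly bounded family $g_h$ *converges strongly* to $g\in L^\infty(\sigma)$ if $\|g_h-\Pi_hg\|_{L^1(\sigma_h)}\to0$.
2. A family $v_h$ is *uniformly integrable* if $\lim_{\Lambda\to\infty}\limsup_h\int_{\{|v_h|>\Lambda\}}|v_h|\,d\sigma_h=0$.
3. Weights $w_h$ are *non-oscillating with limit $w$* if $1/C\le w_h\le C$ and $w_h\to w$ strongly.
4. Weights $w_h>0$ are *consistent* if $w_h\sigma_h\rightharpoonup\sigma$.

Consistent weights arise, for example, by partitioning $\partial\Omega$ into cells of measure $h^{d-1}w_h(b)$ that lie uniformly close to their nodes $b$. If inputs are averaged over these cells, then $\gamma_h(w_h)$ is the optimal gain of the approximation with the fixed input space $L^2(\sigma)$.

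**Lemma 2.4.** *Strong convergence is preserved by products, and by reciprocals of families bounded below by a positive constant. If $g_h\to g$ strongly, $v_h$ is uniformly integrable and $v_h\sigma_h\rightharpoonup v\sigma$, then $g_hv_h\sigma_h\rightharpoonup gv\sigma$.*

*Proof.* The statements are clear when the strongly convergent families are restrictions of continuous functions. In general, choose a continuous $\phi$ with the same bounds as $g$ and $\|g-\phi\|_{L^1(\sigma)}\le\varepsilon$. Then $\limsup\|g_h-\phi\|_{L^1(\sigma_h)}\le C\varepsilon$, which gives the first statement. For the second, use
$$\limsup\int|g_h-\phi||v_h|\,d\sigma_h\le C\Lambda\varepsilon+C\limsup\int_{\{|v_h|>\Lambda\}}|v_h|\,d\sigma_h,$$
and let first $\varepsilon\to0$ and then $\Lambda\to\infty$. ∎

### 2.4. Problem statements

Call a direction *rational* if it is parallel to an integer vector.

**Assumption 2.5.** For $\sigma$-almost every $y$ at which $\nu(y)$ is rational, $\partial\Omega$ coincides with a hyperplane near $y$.

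There are only countably many rational directions. The assumption therefore holds for convex domains, because the relative boundary of a face is a null set. By the identity theorem, it holds whenever $\partial\Omega$ is real analytic outside a closed null set, and in particular for Lipschitz polyhedra. By Fubini's theorem, it holds for almost every rotation of any Lipschitz domain.

**Problem 2.6.** Under Assumption 2.5, determine $\lim\gamma_h(w_h)$ for non-oscillating weights.

**Problem 2.7.** Under Assumption 2.5, decide whether there are consistent weights with $\gamma_h(w_h)\to\gamma$, both for positive stencils and for stencils of order higher than two.

## 3. Uniform estimates for the discrete control operators

This section does not use Assumption 2.5. We first bound the flux in $L^2$, then improve the exponent, and finally pass to the limit in expressions that are linear in the flux.

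**Lemma 3.1.** *For $z\in X_h$ and $m\in\mathbb Z^d$,*
$$
h\|\nabla_h^2z\|^2+\|\delta_mz\|^2_{L^2(\sigma_h)}+\|\mathcal N_hz\|^2_{L^2(\sigma_h)}\le C_m\|\mathcal A_hz\|\,\|\nabla_hz\|.
$$

*Proof.* Cover $\overline\Omega$ by finitely many open sets $V$, each with an open cone whose short vectors translate $\Omega\cap V$ into $\Omega$. Choose $l_0\in\mathbb Z^d$ such that $l_0,l_0+e_1,\dots,l_0+e_d$ lie in this cone. If $v\in X_h$ is supported in $V$ and $l$ is one of these vectors, then $\tau_{-l}v\in X_h$. Translation invariance of $\mathcal E_h$ gives
$$
\mathcal E_h(v-\tau_{-l}v)=-2\langle\mathcal A_hv,v-\tau_{-l}v\rangle\le Ch\|\mathcal A_hv\|\|\nabla_hv\|.
$$
Since $\tau_{-l_0}-\tau_{-l_0-e_j}=h\tau_{-l_0-e_j}\delta_{e_j}$, (2.4) yields $h\|\nabla_h^2v\|^2\le C\|\mathcal A_hv\|\|\nabla_hv\|$. A smooth partition of unity and the product rule
$$
\Delta_h(\psi z)=\psi\Delta_hz+z\Delta_h\psi+\sum_ka_k\,\delta_k\psi\,\delta_kz \tag{3.1}
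$$
extend this bound to all $z\in X_h$.

Within distance $Ch$ of each $b\in\Gamma_h$ there is an exterior grid point where $\nabla_hz=0$. Summing second differences along grid paths from that point gives
$$|\delta_mz(b)|^2\le C_mh^2\sum_{|\xi-b|\le C_mh}|\nabla_h^2z(\xi)|^2 .$$
Summation over $b$ bounds the second term. The third follows from $\mathcal N_hz=\sum_k a_k\delta_kz$. ∎

**Lemma 3.2.** *There is $s>2$, independent of $h$, such that $\|\mathcal N_hz\|_{L^s(\sigma_h)}\le C\|\mathcal A_hz\|_\infty$ for all $z\in X_h$.*

*Proof.* Assume $|\mathcal A_hz|\le1$, and put $q=\mathcal N_hz$ and $Q=1+|q|$. Let $M$ be the uncentered maximal operator of $(\Gamma_h,\sigma_h)$. This space is uniformly doubling by (2.7). Fix $1<\ell<(d-1)/(d-\frac32)$, and define $p\in(1,2)$ by $2/p+1/\ell=2$. We first show
$$
M(Q^2)\le C\big(M(Q^p)\big)^{2/p}. \tag{3.2}
$$
Fix $b_0\in\Gamma_h$ and set $H=(M(Q^p)(b_0))^{1/p}\ge1$. By doubling, it suffices to bound the mean of $q^2$ over $B_r=B_r(b_0)$ by $CH^2$ for $r\le2\operatorname{diam}\Omega$. For $r\le L_0h$ this is immediate, because the ball contains boundedly many nodes.

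Choose $L_0\ge2\kappa$ so large that, for $r>L_0h$, both $z$ and $\nabla_hz$ vanish at a fixed proportion of the grid points in $B_r$. Let $D$ be the cube with center $b_0$ and side $8r$, and let $\|\cdot\|_D$ be the discrete $L^2$ norm over its grid points.

**Step 1: Localization.** The Poincaré inequality gives $\|z\|_D\le Cr\|\nabla_hz\|_D$. Apply Lemma 3.1 to $\psi z$, where $\psi$ is a standard cutoff equal to one on $B_{2r}$ and supported in $B_{3r}$. By (3.1),
$$
r^{1-d}\int_{B_r}q^2\,d\sigma_h\le Cr^{1-d}\big(r^{d/2}+r^{-1}\|\nabla_hz\|_D\big)\|\nabla_hz\|_D\le C\big(1+r^{-d}\|\nabla_hz\|_D^2\big). \tag{3.3}
$$

**Step 2: Recovering the gradient from the flux.** With $F=\Delta_hz$, we have
$$\nabla_hz(\xi)=h^d\sum_\eta G_h(\xi-\eta)F(\eta),\qquad G_h(\xi)=h^{1-d}G(\xi/h),$$
where $G$ is the kernel on $\mathbb Z^d$ of the integrable multiplier $\big((1-e^{i\theta_j})/\hat a(\theta)\big)_{j}$.

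On $[-\pi,\pi]^d$, the derivatives of order $\beta$ of this multiplier are $O(|\theta|^{-1-|\beta|})$. Its smooth dyadic piece at $|\theta|\asymp2^{-l}$ therefore contributes $O\big(2^{l(1-d)}(1+2^{-l}|\xi|)^{-d-1}\big)$ to $G(\xi)$. Taking a difference gains a factor $2^{-l}$. Summing over $l\ge0$ gives
$$
|G_h(\xi)|\le C(h+|\xi|)^{1-d},\qquad|\nabla_hG_h(\xi)|\le C(h+|\xi|)^{-d}.
$$

Write $\nabla_hz=g_1+g_2$, where $g_1$ is the contribution of $B'=B_{8\sqrt d\,r}$. By (2.5), $h^d\sum_{B_t}|F|\le CHt^{d-1}$ for $t\ge r$. Summation over dyadic annuli gives $|g_2-g_2(b_0)|\le CH$ on $D$.

The term $\mathcal A_hz$ contributes at most $Cr\le C$ to $|g_1|$. The contribution of $h^{-1}q$ has squared $\|\cdot\|_D$-norm at most
$$
Cr^{1/2}\iint_{B'\times B'}\frac{|q(b)||q(b')|}{(h+|b-b'|)^{d-3/2}}\,d\sigma_h\,d\sigma_h\le Cr^{2-d+(d-1)/\ell}\|q\|^2_{L^p(B',\sigma_h)}\le CH^2r^d .
$$
Here we used $h^d\sum_{\xi\in D}|G_h(\xi-b)||G_h(\xi-b')|\le Cr^{1/2}(h+|b-b'|)^{3/2-d}$, which also covers the logarithm for $d=2$. We then applied Young's inequality for integral operators and (2.7).

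Thus $\|\nabla_hz-g_2(b_0)\|_D\le CHr^{d/2}$. Since $\nabla_hz$ vanishes on a fixed proportion of $D$, it follows that $|g_2(b_0)|\le CH$. Hence $\|\nabla_hz\|_D\le CHr^{d/2}$, and (3.3) proves (3.2).

**Step 3: Gehring's argument.** Let $v=Q^2$, so that $\int v\,d\sigma_h\le C$ by Lemma 3.1. By the weak type inequality, there is $t_0$, independent of $h$, such that $O_t=\{Mv>t\}\neq\Gamma_h$ for $t\ge t_0$.

Consider the balls of $\Gamma_h$ with center $b\in O_t$ and radius $\operatorname{dist}(b,\Gamma_h\setminus O_t)$. Select disjoint ones whose triples cover $O_t$. Each triple meets $\Gamma_h\setminus O_t$, so the mean of $v$ over it is at most $t$. Hence
$$\int_{\{v>t\}}v\,d\sigma_h\le Ct\,\sigma_h(O_t).$$
Multiply by $\varepsilon t^{\varepsilon-1}$, where $0<\varepsilon\le1$, and integrate over $t\ge t_0$. By (3.2) and the maximal theorem in $L^{(2+2\varepsilon)/p}$,
$$
\int v^{1+\varepsilon}d\sigma_h\le C+C\varepsilon\int(Mv)^{1+\varepsilon}d\sigma_h\le C+C\varepsilon\int v^{1+\varepsilon}d\sigma_h ,
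$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, the last term can be absorbed. ∎

We say that $z_h\in X_h$ converges to $z\in D(\mathcal A)$ *in the graph sense* if $\mathcal A_hz_h\to\mathcal Az$ in $L^2(\mathbb R^d)$. For such a family, we always write $q_h=\mathcal N_hz_h$ and $q=\mathcal Nz$.

**Lemma 3.3.**

(a) *We have $\mathcal R_h\to\mathcal R$ in operator norm. If $f_h\to f$ weakly in $L^2(\mathbb R^d)$ and $t>0$, then $\mathcal S_h(t)f_h\to\mathcal S(t)f$ in the graph sense.*

(b) *If $z_h\to z$ in the graph sense, then $z_h\to z$ and $\delta_mz_h\to\partial_mz$ in $L^2(\mathbb R^d)$. Moreover, $q_h\sigma_h\rightharpoonup q\sigma$, and $q_h^2$ is uniformly integrable.*

*Proof.* Let $f_h\to f$ weakly and $z_h=\mathcal R_hf_h$. Then $\|\nabla_hz_h\|\le C$. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^2$ to some $z\in H^1(\mathbb R^d)$ that vanishes outside $\Omega$. Since $\Omega$ is Lipschitz, $z\in H_0^1(\Omega)$. Testing with $\psi\in C_c^\infty(\Omega)$ gives $z=\mathcal Rf$, so the whole family converges. Furthermore,
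$$\mathcal E_h(z_h-\psi)=\langle f_h,z_h-2\psi\rangle+\mathcal E_h(\psi)\to\|\nabla(z-\psi)\|^2 .$$
Letting $\psi\to z$ in $H^1_0(\Omega)$ and using (2.4), we obtain strong convergence of the differences.

Since $\mathcal R$ is compact and the weakly convergent family was arbitrary, $\mathcal R_h\to\mathcal R$ in norm. The function $g_t(r)=r^{-1}e^{-t/r}$, with $g_t(0)=0$, is continuous on $[0,\infty)$. Hence $-\mathcal A_h\mathcal S_h(t)=g_t(\mathcal R_h)$ converges in norm to the compact operator $-\mathcal A\mathcal S(t)$. This proves (a) and the first part of (b).

By (2.5), $\int\phi q_h\,d\sigma_h=\langle z_h,\Delta_h\phi\rangle-\langle\mathcal A_hz_h,\phi\rangle$. Together with (2.1) and Lemma 3.1, this gives $q_h\sigma_h\rightharpoonup q\sigma$. Finally, choose a bounded $g\in X$ with $\|g+\mathcal Az\|\le\varepsilon$. By Lemmas 3.2 and 3.1, $\mathcal N_h\mathcal R_hg$ is bounded in $L^s(\sigma_h)$ and $\limsup\|q_h-\mathcal N_h\mathcal R_hg\|_{L^2(\sigma_h)}\le C\varepsilon$. This gives uniform integrability. ∎

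**Theorem 3.4.** *Let $\Omega$ be any bounded Lipschitz domain, and let Assumption 2.2 hold.*

(a) *We have $\|\mathcal N_h\mathcal S_h(t)f\|_{L^2(\sigma_h)}\le Ct^{-3/4}e^{-t/C}\|f\|$. In particular, $\gamma_h(w_h)\le C(\min w_h)^{-1/2}$.*

(b) *The least eigenvalue of $-\mathcal A_h$ tends to $\lambda_1$. For $x_0\in X$ and $u\in L^\infty(0,t;L^2(\sigma))$, the solution of (1.3) with data $\mathcal P_hx_0$ and $\Pi_hu$ satisfies $x_h(t)|_{\Omega_h}\to x(t)$ in $L^2$.*

(c) *Let $w_h\ge1/C$. Suppose that $\limsup\int q_h^2/w_h\,d\sigma_h\le\int q^2/\varrho\,d\sigma$ whenever $z_h\to z$ in the graph sense. Then $\limsup\gamma_h(w_h)\le\gamma(\varrho)$.*

*Proof.* Part (a) follows from Lemma 3.1, (2.4) and the spectral theorem.

In (b), the eigenvalues and the free motions converge by Lemma 3.3. Let $g\in L^2(\sigma)$, $s>0$, and $f_h\to f$ weakly. Lemma 3.3 and approximation of $g$ by continuous functions give
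$$\langle(\mathcal N_h\mathcal S_h(s))^*\Pi_hg,f_h\rangle\to\langle(\mathcal N\mathcal S(s))^*g,f\rangle .$$
As $(f_h)$ is arbitrary, the first factors converge in norm. Dominated convergence, justified by (a), completes the proof of (b).

For (c), take maximizers $f_h$ in (2.6) along a sequence that realizes the upper limit, and pass to a weakly convergent subsequence. By Lemma 3.3(a), the hypothesis applies to $z_h=\mathcal S_h(t)f_h$ for every $t>0$. The reverse Fatou lemma, with the majorant from (a), gives the claim. ∎

## 4. The limit of the ISS gains

The gain depends on the square of the flux, and the square does not converge to the square of the limit. We first show this in a half-plane.

### 4.1. Motivational example

Take the five-point stencil, $h=1$, and the half-plane $\{j>0\}$, where $j=2\xi_1+\xi_2$. Put $\rho=(\sqrt5-3)/2$. The function
$$
Z(j)=\frac1{\sqrt5}\Big(j+\frac{2(1-\rho^j)}{5+\sqrt5}\Big)
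$$
is discrete harmonic for $j\ge1$, vanishes for $j=0,-1$, and has unit slope at infinity. Each boundary period has length $\sqrt5$ and contains two nodes, with fluxes
$$Z(1)+Z(2)=\frac{\sqrt5+1}2\qquad\text{and}\qquad Z(1)=\frac{\sqrt5-1}2 .$$
Per unit length, the total flux is $1$, as in the continuum. The number of nodes is $2/\sqrt5=n(\nu)$, and the sum of the squared fluxes is $3/\sqrt5=c(\nu)$. With equal consistent weights, the squared dual norm of the flux is too large by the factor $n(\nu)c(\nu)=6/5$.

### 4.2. Quadratic limits of the flux

Assumption 2.5 is in force for the rest of this section. For $m\in\mathbb Z^d$, let
$$\Gamma_h^m=\{b\in h\mathbb Z^d\setminus\Omega:\ b+hm\in\Omega\},$$
and let $\pi_h^m$ be $h^{d-1}$ times the counting measure on this set. Counts of the following kind are known for randomly shifted grids [KR06]. We need them for a fixed grid.

**Lemma 4.1.** *We have $\pi_h^m\rightharpoonup(m\cdot\nu)_+\sigma$ and $\sigma_h\rightharpoonup n(\nu)\sigma$.*

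*Proof.* Let $m\ne0$, and pass to a sequence along which $\pi_h^{\pm m}\rightharpoonup\pi^{\pm m}$. Summation by parts gives
$$
\int\phi\,d\pi_h^m-\int\tau_{-m}\phi\,d\pi_h^{-m}=h^d\sum_{\Omega_h}\delta_{-m}\phi\to-\int_\Omega\partial_m\phi .
$$
Hence $\pi^m-\pi^{-m}=(m\cdot\nu)\sigma$. For the first assertion, it remains to show that $\pi^m\ll\sigma$ and that its density vanishes where $m\cdot\nu\le0$. The same statement then applies to $-m$.

For $L\ge2|m|$, let $Y_h(y)=\#(\Gamma_h^m\cap B_{Lh}(y))$. Each $b\in\Gamma_h^m$ satisfies $\sigma(B_{Lh}(b))\ge(Lh)^{d-1}/C$. For continuous $\phi\ge0$, Fubini's theorem therefore gives
$$\int\phi\,d\pi^m_h\le CL^{1-d}\int\phi\,Y_h\,d\sigma+o(1),$$
with $C$ independent of $L$. Since $Y_h$ is bounded for fixed $L$, the measure $\pi^m$ has a density of at most $CL^{1-d}\limsup Y_h$.

Let $\partial\Omega$ have a tangent plane at $y$, with $m\cdot\nu(y)\le0$. Every node $b$ counted by $Y_h(y)$ satisfies
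$$(b-y)\cdot\nu(y)\le o(h),\qquad (b+hm-y)\cdot\nu(y)\ge-o(h).$$
If $m\cdot\nu(y)<0$, there are no such nodes for small $h$. There are also none if $\partial\Omega$ is flat near $y$.

By Assumption 2.5, we may thus assume that $m\cdot\nu(y)=0$ and that $\nu(y)$ is not rational. Two counted nodes differ by $hl$, where $l\in\mathbb Z^d$, $|l|\le2L$ and $l\cdot\nu(y)=o(1)$. For small $h$, this forces $l\cdot\nu(y)=0$. The integer vectors orthogonal to $\nu(y)$ span a space of dimension at most $d-2$, so $Y_h(y)\le CL^{d-2}$. Letting $L\to\infty$ proves the first assertion.

Next, $\Gamma_h=\bigcup_{k\in K}\Gamma_h^k$, and $b\in\Gamma_h^l\setminus\Gamma_h^k$ implies $b+hk\in\Gamma_h^{l-k}$. For each $k\in K$, every limit point of $\sigma_h$ thus has a density between
$$(k\cdot\nu)_+\qquad\text{and}\qquad(k\cdot\nu)_++\sum_{l\in K}((l-k)\cdot\nu)_+ .$$
At each point, choose the $k$ that maximizes $k\cdot\nu$. ∎

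For a unit vector $\nu$, define
$$
T_\nu(t)=\tfrac12\sum_ka_k\big(|k\cdot\nu|-|t|\big)_+ ,\qquad\text{so that }T_\nu(0)=c(\nu).
$$

**Proposition 4.2.** *If $z_h\to z$ in the graph sense, then for every $m\in\mathbb Z^d$,*
$$
q_h\,(\tau_mq_h)\,\sigma_h\rightharpoonup T_\nu(m\cdot\nu)\,q^2\sigma .
$$
*In particular, $q_h^2\sigma_h\rightharpoonup c(\nu)q^2\sigma$.*

*Proof.* Put $f_h=-\mathcal A_hz_h$, $f=-\mathcal Az$ and $\mu_h^m=q_h(\delta_mz_h)\sigma_h$. By Lemma 3.1, these measures are bounded for each $m$. Pass to a sequence along which $\mu_h^m\rightharpoonup\mu^m$ for all $m$.

**Step 1: A discrete Rellich identity.** For $\phi\in C_c^\infty(\mathbb R^d)$, define
$$\mathcal M_\phi v=h^{-1}\big(\phi\,\tau_mv-\tau_{-m}(\phi v)\big)=\phi\,\delta_mv-\delta_{-m}(\phi v).$$
This operator is skew-adjoint, and $\delta_k\mathcal M_\phi=\mathcal M_\phi\delta_k+\mathcal M_{\delta_k\phi}\tau_k$. Pairing (2.5) with $\mathcal M_\phi z_h$ and summing by parts gives
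$$
\int q_h\,\mathcal M_\phi z_h\,d\sigma_h=\langle f_h,\mathcal M_\phi z_h\rangle-\tfrac12\sum_ka_k\langle\delta_kz_h,\mathcal M_{\delta_k\phi}\tau_kz_h\rangle. \tag{4.1}
$$
Since $z_h=0$ on $\Gamma_h$, the left side equals $\int\phi\,d\mu_h^m-\int\tau_{-m}\phi\,d\mu_h^{-m}$. By Lemma 3.3(b) and $\sum_k a_kkk^\top=2I$, the right side tends to
$$
\langle f,\,2\phi\,\partial_mz+z\,\partial_m\phi\rangle-\int_\Omega\nabla z\cdot\big(2\,\partial_mz\,\nabla\phi+z\,\nabla\partial_m\phi\big).
$$
Using $\langle f,z\,\partial_m\phi\rangle=\int_\Omega\nabla z\cdot\nabla(z\,\partial_m\phi)$, we recognize the right side of (2.2). Hence
$$
\mu^m-\mu^{-m}=(m\cdot\nu)\,q^2\sigma. \tag{4.2}
$$

**Step 2: Separating the two measures.** The measure $\mu_h^m$ is carried by $\Gamma_h^m$. For continuous $\phi$ with $|\phi|\le1$, the Cauchy–Schwarz inequality and Lemma 3.1 give
$$
\Big|\int\phi\,d\mu_h^m\Big|^2\le C\Lambda\int\phi^2\,d\pi_h^m+C\int_{\{q_h^2>\Lambda\}}q_h^2\,d\sigma_h .
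$$
By Lemmas 3.3(b) and 4.1, for each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$|\mu^m|(V)^2\le C_\varepsilon\int_V(m\cdot\nu)_+\,d\sigma+\varepsilon\qquad\text{for all open }V.$$
Thus $\mu^m\ll(m\cdot\nu)_+\sigma$. In particular, $\mu^m$ is carried by $\{m\cdot\nu>0\}$ and $\mu^{-m}$ by $\{m\cdot\nu<0\}$. Now (4.2) yields $\mu^m=(m\cdot\nu)_+q^2\sigma$.

**Step 3: Conclusion.** By (2.5),
$$\tau_mq_h=\sum_ka_k(\delta_{m+k}-\delta_m)z_h+h\tau_mf_h,$$
and $\|h\tau_mf_h\|^2_{L^2(\sigma_h)}\le h\|f_h\|^2\to0$. The required limit is therefore $\sum_ka_k(\mu^{m+k}-\mu^m)$. Pair $k$ with $-k$ and use $(t+r)_++(t-r)_+-2t_+=(|r|-|t|)_+$. The result does not depend on the chosen sequence. ∎

### 4.3. Non-oscillating weights

We can now solve Problem 2.6.

**Theorem 4.3.** *Let Assumptions 2.2 and 2.5 hold, and let $w_h$ be non-oscillating with limit $w$. Then*
$$
w_h\sigma_h\rightharpoonup n(\nu)\,w\,\sigma\qquad\text{and}\qquad\lim_{h\to0}\gamma_h(w_h)=\gamma\Big(\frac{w}{c(\nu)}\Big).
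$$
*The ratio of the two limiting weights is*
$$
\chi(\nu):=n(\nu)c(\nu)=1+\frac{n(\nu)^2}{2\pi^2}\sum_{j\ge1}\frac1{j^2}\,\hat a\Big(\frac{2\pi j\,\nu}{n(\nu)}\Big)\ \ge 1. \tag{4.3}
$$

*Proof.* For $|t|\le1$, we have $|t|-t^2=\sum_{j\ge1}(1-\cos2\pi jt)/(\pi j)^2$. Insert $t=k\cdot\nu/n(\nu)$, multiply by $a_kn(\nu)^2/2$, and sum over $k$. This proves (4.3). In particular, $c(\nu)\ge1/\kappa$.

The limit of $w_h\sigma_h$ follows from Lemmas 2.4 and 4.1. Proposition 4.2 and Lemmas 2.4 and 3.3(b) give
$$
\int\frac{q_h^2}{w_h}\,d\sigma_h\to\int\frac{c(\nu)}{w}\,q^2\,d\sigma \tag{4.4}
$$
whenever $z_h\to z$ in the graph sense. Theorem 3.4(c) yields the upper bound for the gains. For the lower bound, fix $f$, apply (4.4) to $z_h=\mathcal S_h(t)f$, and use Fatou's lemma in (2.6). ∎

**Corollary 4.4.** *Let Assumptions 2.2 and 2.5 hold.*

(a) *For consistent non-oscillating weights,*
$$\gamma\le\lim\gamma_h(w_h)=\gamma(1/\chi(\nu))\le(\max\chi)^{1/2}\,\gamma .$$
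*The limit equals $\gamma$ if and only if $\nu/n(\nu)\in\mathbb Z^d$ almost everywhere. This requires almost every normal to be parallel to a vector in $\{0,\pm1\}^d$, and it fails if $\partial\Omega$ is $C^1$.*

(b) *The weights $w_h=\Pi_h\big(c(\nu)\big)$ satisfy $\gamma_h(w_h)\to\gamma$.*

*Proof.* Part (b) is the case $w=c(\nu)$ of Theorem 4.3. In (a), consistency means $w=1/n(\nu)$, and the inequalities follow from (2.3) and (4.3).

By (4.3), $\chi(\nu)=1$ exactly when $\nu/n(\nu)\in\mathbb Z^d$. If this holds almost everywhere, the limit is $\gamma$. Otherwise $\chi(\nu)>1$ on a set $E$ of positive measure. By Lemma 2.1,
$$\int_0^\infty\mathcal N\mathcal S(t)f_*\,dt=\mathcal N\mathcal Rf_*>0\quad\text{almost everywhere}.$$
Hence $\mathcal N\mathcal S(t)f_*$ is nonzero on $E$ for a set of times of positive measure. Inserting $f_*$ in (2.3) gives $\gamma(1/\chi(\nu))>\gamma$.

Finally, $n(\nu)\ge|\nu|_\infty$, so an integer vector $\nu/n(\nu)$ lies in $\{0,\pm1\}^d$. The normal of a bounded $C^1$ domain is continuous and takes every value on the sphere. It therefore avoids these finitely many directions on a nonempty open set. ∎

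**Remark 4.5.** The same anisotropy appears in the factor $\|(-\mathcal A_h)^{-1+\alpha}\mathcal B_h\|$ used in the gain formula of [HU26]. For $0\le\alpha<1/4$, this norm, taken on $L^2(w_h\sigma_h)$, converges to the norm of $(-\mathcal A)^{-1+\alpha}\mathcal B$ on $L^2(\frac{w}{c(\nu)}\sigma)$. Indeed, the adjoint is a constant multiple of $\int_0^\infty t^{-\alpha}\mathcal N_h\mathcal S_h(t)\,dt$. The part $t<\varepsilon$ is $O(\varepsilon^{1/4-\alpha})$ by Theorem 3.4(a). For weakly convergent $f_h$, the functions $\int_\varepsilon^\infty t^{-\alpha}\mathcal S_h(t)f_h\,dt$ converge in the graph sense, so (4.4) applies to the remaining part.

### 4.4. Arbitrary consistent weights

The stencil has *order higher than two* if $\hat a(\theta)=|\theta|^2+o(|\theta|^4)$, that is, if $\sum_ka_k(k\cdot\theta)^4=0$ for all $\theta$. The next theorem solves Problem 2.7. It assumes no upper or lower bounds on the weights beyond positivity.

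**Theorem 4.6.** *Let Assumptions 2.2 and 2.5 hold.*

(a) *All consistent weights satisfy $\liminf\gamma_h(w_h)\ge\gamma$.*

(b) *If the stencil has order higher than two, then all consistent weights satisfy $\liminf\gamma_h(w_h)>\gamma$.*

(c) *If $a_k>0$ for all $k\in K$, then there are consistent weights with $\gamma_h(w_h)\to\gamma$.*

*Proof.* **Step 1: The lower bound.** Fix $t>0$ and take $z_h=\mathcal S_h(t)f_*$, so that $q=\mathcal N\mathcal S(t)f_*\ge0$. Pass to a sequence that realizes $\liminf\int q_h^2/w_h\,d\sigma_h$ and along which $(q_h)_-\sigma_h$ converges. By Lemmas 3.1 and 4.1, the limit is $g\sigma$ with $0\le g\in L^2(\sigma)$.

For continuous $\phi$, we have $q_h^2/w_h\ge2|q_h|\phi-w_h\phi^2$, and $|q_h|=q_h+2(q_h)_-$. Integrate, pass to the limit, and take the supremum over $\phi$. This gives
$$
\liminf\int\frac{q_h^2}{w_h}\,d\sigma_h\ge\int(q+2g)^2d\sigma\ge\int q^2d\sigma. \tag{4.5}
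$$
Fatou's lemma in (2.6) proves (a).

**Step 2: The order barrier.** For each unit vector $\nu$, the function $T_\nu$ is continuous, compactly supported and piecewise linear, with break points in $\{0\}\cup\{k\cdot\nu:k\in K\}$. Under the hypothesis of (b),
$$
T_\nu(0)>0,\qquad\int_{\mathbb R}r^2T_\nu(r)\,dr=\frac1{12}\sum_ka_k(k\cdot\nu)^4=0 .
$$
Thus $T_\nu$ takes a negative value, and so $T_\nu(m\cdot\nu)<0$ for some $m\in K$.

Suppose that $g=0$ in Step 1. Then $\|(q_h)_-\|_{L^1(\sigma_h)}\to0$, and uniform integrability of $q_h^2$ gives $\|(q_h)_-\|_{L^2(\sigma_h)}\to0$. The negative part of $q_h\,\tau_mq_h$ then tends to zero in $L^1(\sigma_h)$. By Proposition 4.2, $T_\nu(m\cdot\nu)q^2\ge0$ almost everywhere for every $m\in K$. This forces $q=0$.

Hence the last inequality in (4.5) is strict whenever $\mathcal N\mathcal S(t)f_*\neq0$. Since $\gamma>0$, this happens for a set of times of positive measure. Fatou's lemma proves (b).

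**Step 3: Weights for positive stencils.** Let $\omega_h=\mathcal N_h\mathcal R_h1_\Omega$ and $\omega=\mathcal N\mathcal R1_\Omega$. The discrete maximum principle gives $\omega_h\ge0$, and Lemma 2.1 gives $\omega>0$ almost everywhere. For $\varepsilon>0$, put
$$
E=\{\omega>\varepsilon\},\qquad\phi=\frac{1_E}{\omega},\qquad\eta=c(\nu)(\varepsilon+1-1_E),\qquad w_h^\varepsilon=(\Pi_h\phi)\,\omega_h+\Pi_h\eta .
$$
For fixed $\varepsilon$, these weights are bounded below. By Lemma 2.4,
$$
w_h^\varepsilon\sigma_h\rightharpoonup\big(1_E+n(\nu)\eta\big)\sigma, \tag{4.6}
$$
and this density tends to $1$ in $L^1(\sigma)$ as $\varepsilon\to0$.

Let $z_h\to z$ in the graph sense, and let $\psi$ be continuous. The Cauchy–Schwarz inequality gives
$$
\frac{q_h^2}{w_h^\varepsilon}\le(\Pi_h\phi)\,\omega_h\psi^2+\frac{\big(q_h-\psi\,(\Pi_h\phi)\,\omega_h\big)^2}{\Pi_h\eta}.
$$
Expand the square. By Lemma 2.4 and the polarized form of Proposition 4.2, the integral of the right side tends to
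$$\int_E\psi^2\,d\sigma+\int\frac{c(\nu)}{\eta}\,(q-1_E\psi)^2\,d\sigma .$$
As $\psi\to q$ in $L^2(\sigma)$, this expression tends to a number that is at most $\int q^2d\sigma$. Theorem 3.4(c) gives $\limsup_h\gamma_h(w_h^\varepsilon)\le\gamma$ for each $\varepsilon$.

Weak convergence of positive measures on a compact set is metrizable. In view of (4.6), we can let $\varepsilon(h)\to0$ so slowly that the weights $w_h^{\varepsilon(h)}$ are consistent and their gains have upper limit at most $\gamma$. Part (a) completes the proof. ∎

## 5. Example: Dirichlet controlled heat equation on a rotated square

For the standard $(2d+1)$-point stencil, $\chi(\nu)=|\nu|_1|\nu|_\infty$. Its maximum on the unit sphere is $(1+\sqrt d)/2$, the largest eigenvalue of the quadratic form $\nu_1\sum_j\nu_j$. For the fourth-order stencil with $a_{\pm e_j}=\frac43$ and $a_{\pm2e_j}=-\frac1{12}$, we have $n(\nu)=2|\nu|_\infty$ and $c(\nu)=\frac76|\nu|_1$.

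Let $\Omega$ be a square rotated against the grid by an angle $\vartheta\in[0,\pi/4]$. On all four sides, $|\nu|_\infty=\cos\vartheta$ and $|\nu|_1=\cos\vartheta+\sin\vartheta$. For a constant weight $w$, Theorem 4.3 therefore gives
$$\lim\gamma_h(w)=\sqrt{c(\nu)/w}\;\gamma .$$
The table lists the ratio $\lim\gamma_h/\gamma$, rounded to three decimals.

| Stencil and weight | $\vartheta=0$ | $\vartheta=\pi/8$ | $\vartheta=\pi/4$ |
|---|---|---|---|
| five-point, $w=1$ | 1 | 1.143 | 1.189 |
| five-point, consistent $w=1/n(\nu)$ | 1 | 1.099 | 1 |
| fourth-order, consistent $w=1/n(\nu)$ | 1.528 | 1.678 | 1.528 |
| either stencil, $w=c(\nu)$ | 1 | 1 | 1 |

The true gain does not depend on $\vartheta$. At $\vartheta=\pi/8$, the upper bound in Corollary 4.4(a) is attained. At $\vartheta=0$, the five-point scheme shows no error, so a test on a grid-aligned geometry would not reveal the effect.

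## 6. Discussion

For the schemes (1.3), convergence of the trajectories, the decay rate and the boundary quadrature does not imply convergence of the optimal ISS gain to the right value. Under Assumption 2.5, consistent weights err on the safe side in the limit, which agrees with the use of approximations for upper bounds in [HU26]. To recover the optimal gain with the standard stencil, it suffices to give each boundary node the mass $h^{d-1}|\nu|_1$, averaged locally. The consistent weights in Theorem 4.6(c) depend on the continuous flux and on a diagonal argument, so that statement is only an existence result.

We have not obtained convergence rates. Assumption 2.5 enters only through Lemma 4.1, where it excludes boundaries that weave through a lattice plane on a set of positive measure. We do not claim that the limit exists without it.

The order barrier concerns the boundary closure in (1.3) and diagonal input norms. It does not cover cut-cell or one-sided closures, or non-diagonal boundary mass matrices. Determining the analogue of $c(\nu)$ for such schemes is a natural next question.

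## References

[CD98] M. Costabel and M. Dauge. Un résultat de densité pour les équations de Maxwell régularisées dans un domaine lipschitzien. *C. R. Acad. Sci. Paris Sér. I* 327 (1998).

[Dah77] B. E. J. Dahlberg. Estimates of harmonic measure. *Arch. Ration. Mech. Anal.* 65 (1977).

[Geh73] F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* 130 (1973).

[God59] S. K. Godunov. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Mat. Sb.* 47 (1959).

[HU26] B. Hillebrecht and B. Unger. Estimation of the input-to-state stability gain functions from finite-dimensional approximations. arXiv:2603.00013.

[IZ99] J. A. Infante and E. Zuazua. Boundary observability for the space semi-discretizations of the 1-D wave equation. *M2AN Math. Model. Numer. Anal.* 33 (1999).

[JK80] D. S. Jerison and C. E. Kenig. An identity with applications to harmonic measure. *Bull. Amer. Math. Soc.* 2 (1980).

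[JNPS18] B. Jacob, R. Nabiullin, J. R. Partington, and F. L. Schwenninger. Infinite-dimensional input-to-state stability and Orlicz spaces. *SIAM J. Control Optim.* 56 (2018).

[Ken16] T. Kennedy. The first order correction to the exit distribution for some random walks. arXiv:1509.01616.

[KK16] I. Karafyllis and M. Krstic. ISS with respect to boundary disturbances for 1-D parabolic PDEs. *IEEE Trans. Automat. Control* 61 (2016).

[KR06] M. Kiderlen and J. Rataj. On infinitesimal increase of volumes of morphological transforms. *Mathematika* 53 (2006).

[LT00] I. Lasiecka and R. Triggiani. *Control Theory for Partial Differential Equations: Continuous and Approximation Theories I.* Cambridge University Press, 2000.

[MKK19] A. Mironchenko, I. Karafyllis, and M. Krstic. Monotonicity methods for input-to-state stability of nonlinear parabolic PDEs with boundary disturbances. *SIAM J. Control Optim.* 57 (2019).

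[MS19] S. Mustapha and M. Sifi. Discrete harmonic functions in Lipschitz domains. *Electron. Commun. Probab.* 24 (2019), no. 58.

[Neč12] J. Nečas. *Direct Methods in the Theory of Elliptic Equations.* Springer, 2012.

[Ngu19] T. A. Nguyen. An $L^p$-comparison, $p\in(1,\infty)$, on the finite differences of a discrete harmonic function at the boundary of a discrete box. arXiv:1905.08151.

[Sav98] G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* 152 (1998).

[Sch20] F. L. Schwenninger. Input-to-state stability for parabolic boundary control: linear and semilinear systems. In *Control Theory of Infinite-Dimensional Systems*, Birkhäuser, 2020.

[Son89] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control* 34 (1989).

[Var09] N. Th. Varopoulos. The discrete and classical Dirichlet problem. *Milan J. Math.* 77 (2009).
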